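# EQUIVARIANCE CONSTRAINTS IN SHALLOW NEURAL NETWORKS WITHOUT A CANONICAL FORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the theorem of Anonymous (2026) that characterizes equivariant shallow networks with uncoupling activations by weight-tying constraints. One counting lemma replaces the construction of a canonical form. The group law is then read off from the first layer alone. We also reprove that Tanh, Sigmoid, GELU, SiLU, Softplus, ReLU, Exp, ELU and SELU are uncoupling, which is the analytic work needed to apply the theorem. A single Fourier argument covers all of them except Exp, which is immediate. The same argument determines their symmetry groups, previously computed one activation at a time. No hypothesis is added and no conclusion is weakened.

---

When a neural network computes a symmetric function, one expects the symmetry to be visible in its weights. For networks with one hidden layer, Anonymous (2026, Theorem 2.1) determined exactly how it appears. We call that work the *source paper*.

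**Definition 0.1.** Fix an activation $\sigma:\mathbb R\to\mathbb R$, acting on vectors entry by entry. A *shallow network* of width $n$ is a tuple $\theta=(W,b,A,C,d)$ with $W\in\mathbb R^{n\times m}$, $b\in\mathbb R^n$, $A\in\mathbb R^{p\times n}$, $C\in\mathbb R^{p\times m}$ and $d\in\mathbb R^p$. Its *first layer* and its *function* are

$$L(x)=Wx+b,\qquad f_\theta(x)=A\sigma(L(x))+Cx+d. \tag{1}$$

Given representations $\rho_{\rm in}$ on $\mathbb R^m$ and $\rho_{\rm out}$ on $\mathbb R^p$ of a group $G$, the network is *equivariant* if $f_\theta\circ\rho_{\rm in}(g)=\rho_{\rm out}(g)\circ f_\theta$ for all $g\in G$.

**Example 0.2.** Let $\sigma=\mathrm{GELU}$, so that $\sigma(-t)=\sigma(t)-t$. Then $f(x)=\sigma(x+1)+\sigma(x-1)-x$ is even. Its first layer $L(x)=(x+1,x-1)$ satisfies $L(-x)=u(L(x))$ for exactly one signed permutation, $u(z_1,z_2)=(-z_2,-z_1)$. This $u$ does not commute with $\sigma$, so the network is *exotic* in the terminology of the source paper. Nevertheless, the first layer alone tells us what $u$ is. Our proof uses this observation in general.

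The first theorem of this kind is due to Agrawal & Ostrowski (2022), for invariant ReLU networks with one output. Both they and the source paper proceed through a canonical form. Equivariance is exploited by absorbing the two representations into the parameters. This is the *adjunction trick* of Marchetti et al. (2024) and Shahverdi et al. (2026), and we use it too. Deducing identifiability from linear independence of neurons is classical (Sussmann, 1992; Albertini et al., 1993; Kůrková & Kainen, 1994; Ito, 1996). The count in our Lemma 1.9 belongs to this tradition. Mijoski & Karbevski (2026, Appendix B) use the same count for bias-free ReLU and GELU networks.

Our treatment of activations borrows from outside the neural network literature. Comparing the asymptotics of transforms is a standard way to identify finite mixtures (Teicher, 1963; Holzmann et al., 2006). The closest argument is that of Bourouihiya (2019, Theorem 4.2) for wavelet systems, following Benedetto & Bourouihiya (2015). It groups the terms of a transformed relation by translation and divides by the dominant group. That theorem concerns positive dilations of a square-integrable function of one variable. We adapt its idea to the measure $\sigma''$, with weights of either sign and any input dimension, and prove what we need directly.

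**Table 1:** The activations of the source paper and their symmetry data (Definition 1.1). Here $S(t)=1/(1+e^{-t})$ is the Sigmoid and $\Phi$ is the standard normal CDF. Further, $\mathrm{GELU}=t\Phi$, $\mathrm{SiLU}=tS$ and $\mathrm{Softplus}=\log(1+e^t)$. ELU equals $t$ for $t>0$ and $\lambda(e^t-1)$ for $t\le0$, and $\mathrm{SELU}=\kappa\,\mathrm{ELU}$, where $\kappa,\lambda\ne0$. The last two columns make $\sigma(t)+p_\sigma t+q_\sigma$ *centered*, meaning that its $r$ and $s$ vanish.

| $\sigma$ | $\Gamma_\sigma$ | $\chi$ | $r$ | $s$ | $p_\sigma$ | $q_\sigma$ |
|---|---|---|---|---|---|---|
| Tanh | $\alpha=\pm1,\ \beta=0$ | $\alpha$ | $0$ | $0$ | $0$ | $0$ |
| Sigmoid | $\alpha=\pm1,\ \beta=0$ | $\alpha$ | $0$ | $(1-\alpha)/2$ | $0$ | $-1/2$ |
| GELU, SiLU, Softplus | $\alpha=\pm1,\ \beta=0$ | $1$ | $\min(\alpha,0)$ | $0$ | $-1/2$ | $0$ |
| ReLU | $\beta=0$ | $\lvert\alpha\rvert$ | $\min(\alpha,0)$ | $0$ | $-1/2$ | $0$ |
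| Exp | $\alpha=1$ | $e^\beta$ | $0$ | $0$ | $0$ | $0$ |
| ELU, SELU | $\alpha=1,\ \beta=0$ | $1$ | $0$ | $0$ | $0$ | $0$ |

The paper has two independent parts. Section 1.1 shows that the activations in Table 1 are uncoupling. Sections 1.2 and 2 prove the main theorem for an arbitrary uncoupling activation, using only the definitions. The main text gives statements and ideas, and Appendix A gives complete proofs. We keep the definitions of the source paper and use none of its results.

## 1 The Neurons of a Shallow Network

Throughout, $f\equiv f'$ means that $f-f'$ is an affine map.

### 1.1 Uncoupling Activation Functions

**Definition 1.1.** The *intrinsic symmetry group* $\Gamma_\sigma$ consists of the maps $\gamma(t)=\alpha t+\beta$, $\alpha\neq0$, that satisfy an identity

$$\sigma(\gamma(t))=\chi(\gamma)\sigma(t)+r(\gamma)t+s(\gamma). \tag{2}$$

It is a group, being the stabilizer of the finite-dimensional space $\mathrm{span}\{\sigma,t,1\}$ under precomposition. If $\sigma$ is not affine, then $\sigma,t,1$ are independent, so the coefficients in (2) are unique. In that case $\sigma\circ\gamma$ is not affine either, so $\chi(\gamma)\ne0$.

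**Definition 1.2.** A *pre-activation* is a function $\ell(x)=w\cdot x+b$. A group $\Gamma$ of affine bijections of $\mathbb R$ acts on pre-activations by $\ell\mapsto\gamma\circ\ell$. We call $\ell_1,\dots,\ell_n$ *$\Gamma$-separated* if they are non-constant and lie in distinct orbits. The activation $\sigma$ is *uncoupling* if, in every dimension and for every $\Gamma_\sigma$-separated family,

$$\sum_{j=1}^n a_j\,\sigma(\ell_j)\equiv0\quad\Longrightarrow\quad a_1=\dots=a_n=0. \tag{3}$$

The source paper also asks that the affine remainder vanish, which follows once all $a_j$ do. Working coordinate by coordinate extends (3) to vector coefficients $a_j\in\mathbb R^p$. The case $n=1$ shows that an uncoupling activation is not affine.

**Theorem 1.3** (Anonymous, 2026, Theorem 1.8). *Each of the nine activations in Table 1 is uncoupling and has the symmetry data listed there.*

The idea is to restrict a relation to a line, differentiate twice and take the Fourier transform. Except for Exp, the distributional derivative $\sigma''$ is an integrable function plus, possibly, a point mass at $0$. Its transform

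$$k(\xi)=\int e^{-i\xi t}\,\sigma''(dt) \tag{4}$$

is listed in Table 2. Shifting a neuron multiplies its transform by an oscillating factor $e^{i\mu\xi}$, whereas $k$ itself does not oscillate. Neurons with different shifts therefore cannot cancel.

**Table 2:** The Fourier transform of $\sigma''$, computed in Appendix A.1.

| $\sigma$ | $k(\xi)$ | Rate as $\xi\to+\infty$ |
|---|---|---|
| Softplus | $\pi\xi/\sinh(\pi\xi)$ | $\xi e^{-\pi\xi}$ |
| Sigmoid | $i\pi\xi^2/\sinh(\pi\xi)$ | $\xi^2e^{-\pi\xi}$ |
| Tanh | $i\pi\xi^2/\sinh(\pi\xi/2)$ | $\xi^2e^{-\pi\xi/2}$ |
| SiLU | $\pi^2\xi^2\cosh(\pi\xi)/\sinh^2(\pi\xi)$ | $\xi^2e^{-\pi\xi}$ |
| GELU | $(1+\xi^2)e^{-\xi^2/2}$ | $\xi^2e^{-\xi^2/2}$ |
| ReLU | $1$ | $1$ |
| ELU ($\kappa=1$), SELU | $\kappa(1-\lambda)+\kappa\lambda/(1-i\xi)$ | $1$, or $\xi^{-1}$ if $\lambda=1$ |

**Definition 1.4.** A *rate* is a function $h(\xi)=\xi^Ne^{Q(\xi)}$, where $N\in\mathbb Z$ and $Q$ is a real polynomial with $Q(0)=0$. A function $F:(0,\infty)\to\mathbb C$ *has rate* $h$ if $F/h$ has a finite non-zero limit at $+\infty$.

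The quotient of two distinct rates tends to $0$ or $\infty$, so rates are totally ordered by size. Every non-zero rational function has a rate.

**Lemma 1.5.** *Let $F_1,\dots,F_M$, $M\geq1$, each have a rate, and let $\mu_1,\dots,\mu_M$ be distinct real numbers. Then $\sum_je^{i\mu_j\xi}F_j(\xi)$ is not identically zero.*

We use the lemma to prove (3) for families separated under the group *listed* in Table 1, without first knowing that this group is all of $\Gamma_\sigma$. An unlisted symmetry would be a two-term relation violating (3). Thus no functional equation has to be solved to find $\Gamma_\sigma$.

**Remark 1.6.** Oscillation of $k$ can destroy uncoupling. The activation $H(t)=\max(-1,\min(1,t))$ has $k(\xi)=2i\sin\xi$. Its symmetries must preserve the kinks $\pm1$, so they are $t\mapsto\pm t$. The identity $2H(t)=H(2t+1)+H(2t-1)$ then violates (3).

### 1.2 Matching the Neurons of Two Networks

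The pre-activations of a network are the coordinates $\ell_1,\dots,\ell_n$ of its first layer $L$.

**Definition 1.7.** A network is *almost canonical* if its pre-activations are $\Gamma_\sigma$-separated and every column of $A$ is non-zero.

**Definition 1.8.** Let $\sigma$ be non-affine. A *gauge* is a map $u:\mathbb R^n\to\mathbb R^n$ that applies a permutation matrix $\pi$ and then an element $\gamma_j(t)=\alpha_jt+\beta_j$ of $\Gamma_\sigma$ in each coordinate $j$. Under composition, the gauges form the wreath product $\Gamma_\sigma\wr S_n$. Put

$$P=\mathrm{diag}(\alpha_j)\pi,\quad K=\mathrm{diag}(\chi(\gamma_j))\pi,\quad R=\mathrm{diag}(r(\gamma_j))\pi,\quad s=(s(\gamma_j))_j,$$

and define

$$\mathcal T_u\theta=\big(PW,\ Pb+\beta,\ AK^{-1},\ C-AK^{-1}RW,\ d-AK^{-1}(Rb+s)\big). \tag{5}$$

We need only two properties of this formula:

$$\mathcal T_u\theta\ \text{ has first layer }\ u\circ L,\qquad f_{\mathcal T_u\theta}=f_\theta. \tag{6}$$

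The first holds because $u(z)=Pz+\beta$. For the second, (2) gives $\sigma(u(z))=K\sigma(z)+Rz+s$. Substitute $z=L(x)$ and multiply by $AK^{-1}$.

**Lemma 1.9.** *Let $\sigma$ be uncoupling, and let $\theta$ be almost canonical with width $n$ and first layer $L$.*

*(a) If two gauges satisfy $u\circ L=u'\circ L$, then $u=u'$.*

*(b) If $\theta'$ is any network of width $n'\le n$ with $f_{\theta'}=f_\theta$, then $n'=n$ and $\theta'=\mathcal T_u\theta$ for some gauge $u$.*

Part (b) is a count. Uncoupling forces $\theta'$ to have a pre-activation in each of the $n$ orbits used by $\theta$, and this leaves it none to spare. Nothing is assumed of $\theta'$ beyond its width and its function, so the lemma strengthens Proposition 1.24 of the source paper.

The canonical form is not needed below, but it follows at once. Fix a representative of each orbit of non-constant pre-activations. Call an almost canonical network *canonical* if its pre-activations are representatives and appear in lexicographic order.

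**Corollary 1.10** (Anonymous, 2026, Theorems 1.18 and 1.19). *The function of any network is computed by a canonical network of no greater width. If $\sigma$ is uncoupling, only one canonical network computes that function.*

## 2 Weight Tying in Equivariant Networks

Let $G$ be any group, with representations $\rho_{\rm in}:G\to\mathrm{GL}(m,\mathbb R)$ and $\rho_{\rm out}:G\to\mathrm{GL}(p,\mathbb R)$.

**Theorem 2.1** (Anonymous, 2026, Theorem 2.1). *Let $\sigma$ be uncoupling and let $\theta=(W,b,A,C,d)$ be almost canonical. Then $\theta$ is equivariant if and only if some homomorphism $\Psi:G\to\Gamma_\sigma\wr S_n$ satisfies, for all $g\in G$,*

$$\mathcal T_{\Psi(g)}\big(W,b,\rho_{\rm out}(g)A,\rho_{\rm out}(g)C,\rho_{\rm out}(g)d\big)=\big(W\rho_{\rm in}(g),b,A,C\rho_{\rm in}(g),d\big). \tag{7}$$

*Such a homomorphism is unique.*

Lemma 1.9(b) supplies $\Psi(g)$ for each $g$. The first two entries of (7) say that

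$$\Psi(g)\circ L=L\circ\rho_{\rm in}(g). \tag{8}$$

By Lemma 1.9(a), this equation determines $\Psi(g)$, so $\Psi$ inherits the group law from $\rho_{\rm in}$. We never compose two of the transformations (5). In particular, we need neither that $\mathcal T$ is a group action nor that $\chi$ is multiplicative.

**Corollary 2.2** (Anonymous, 2026, Corollary 2.3). *Let $\sigma$ be uncoupling. Almost canonical networks computing the same equivariant function have homomorphisms that are conjugate in $\Gamma_\sigma\wr S_n$.*

## 3 Conclusion & Limitations

We have proved the weight-tying theorem, and verified its hypothesis for nine activations, from Lemmas 1.5 and 1.9. Table 3 lists what this removes. We retain from the original proof the adjunction trick, the restriction to a line, and the elementary facts (6) and Lemma 1.9(a).

**Table 3:** The two proofs compared. Numbers in the middle column refer to the source paper.

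| Task | Source paper | This paper |
|---|---|---|
| Find the gauge | Normalizers, existence and uniqueness of a canonical form, composition of gauges (1.15–1.19, 1.24) | One count |
| Prove the group law | Action on all five parameters (1.23), and its commutation with both representations | Equation (8) |
| Pass to one variable | A two-case lemma preserving separation (B.2) | A line chosen to keep shifts distinct |
| Prove independence | Five detector functionals, meromorphic continuation and a transfer result (B.3, B.6) | Table 2 and Lemma 1.5 |
| Exclude further symmetries | Six subsections of functional equations (Appendix C) | The two-term case of independence |

The proof of Theorem 1.3 uses the Fourier transforms of the normal and logistic densities, and it still ends with a short check for each type of activation. It gives no direct handle on activations whose transform has unknown asymptotics. Like the original, our argument concerns exact equivariance and one hidden layer. Unlike the original, it has not been formalized in Lean.

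## A Proofs

Sections A.2 and A.3 do not depend on Section A.1.

### A.1 Uncoupling

*Computation of Table 2.* We start from the characteristic functions of the normal and logistic distributions:

$$\int e^{-i\xi t}\Phi'(t)\,dt=e^{-\xi^2/2},\qquad \int e^{-i\xi t}S'(t)\,dt=\frac{\pi\xi}{\sinh\pi\xi}. \tag{9}$$

(The substitution $y=S(t)$ turns the second integral into the beta integral $B(1-i\xi,1+i\xi)$, which Euler's reflection formula evaluates.) By a change of variables, for $\omega\ne0$ the second derivative of $t\mapsto\sigma(\omega(t+\mu))$ has transform

$$|\omega|\,e^{i\mu\xi}\,k(\xi/\omega). \tag{10}$$

The first two rows follow because $\mathrm{Softplus}''=S'$ and differentiation multiplies a transform by $i\xi$. The third follows from $\mathrm{Tanh}(t)=2S(2t)-1$ and (10).

For SiLU and GELU, let $D$ be $S$ or $\Phi$, and let $\phi$ be the transform of $D'$. Then $(tD)''=2D'+tD''$ has transform $2\phi-(\xi\phi)'=\phi-\xi\phi'$. Inserting (9) gives the next two rows.

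The last two rows follow from $\mathrm{ReLU}''=\delta_0$ and $\mathrm{ELU}''=(1-\lambda)\delta_0+\lambda e^t\mathbf 1_{t<0}$. □

*Proof of Lemma 1.5.* Let $h$ be the largest of the rates. The limits $c_j=\lim_{\xi\to\infty}F_j/h$ are finite and not all zero. If the sum vanished identically, dividing it by $h$ would show that $E(\xi)=\sum_jc_je^{i\mu_j\xi}$ tends to $0$. Since the $\mu_j$ are distinct, we would get

$$c_j=\lim_{X\to\infty}\frac1X\int_0^XE(\xi)e^{-i\mu_j\xi}\,d\xi=0$$

for every $j$, a contradiction. □

*Proof of Theorem 1.3.* Let $\Gamma$ be the group listed for $\sigma$ in Table 1.

**Step 1: the listed symmetries hold.** Put $\tilde\sigma(t)=\sigma(t)+p_\sigma t+q_\sigma$. For Tanh and Sigmoid, this function is odd. For GELU, SiLU and Softplus it is even, being $t(\Phi-\frac12)$, $t(S-\frac12)$ and $\log(2\cosh(t/2))$ respectively. For ReLU it is $|t|/2$, and for Exp it is $e^t$. For ELU and SELU, $\Gamma$ is trivial. So in every case $\tilde\sigma\circ\gamma=\chi\tilde\sigma$ for $\gamma\in\Gamma$, with the listed $\chi$. Equivalently,

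$$\sigma(\alpha t+\beta)=\chi\sigma(t)+p_\sigma(\chi-\alpha)t+q_\sigma(\chi-1)-p_\sigma\beta .$$

Hence $\Gamma\le\Gamma_\sigma$, with the listed $r$ and $s$.

**Step 2: (3) holds for $\Gamma$-separated families.** Suppose not. After dropping zero terms, we have a non-empty relation $\sum_ja_j\sigma(\ell_j)\equiv0$ in which every $a_j\ne0$ and the $\ell_j(x)=w_j\cdot x+b_j$ are $\Gamma$-separated. Each choice of a vector below only has to avoid finitely many hyperplanes.

For Exp, the $w_j$ are distinct and non-zero. Choose $v$ so that the numbers $\omega_j=w_j\cdot v$ are distinct and non-zero too. Differentiating twice along $x=tv$ gives $\sum_ja_j\omega_j^2e^{b_j}e^{\omega_jt}=0$. This is impossible, since the term with the largest $\omega_j$ dominates as $t\to\infty$.

For the other eight activations, choose $v$ with every $\omega_j=w_j\cdot v\ne0$. Then choose a point $x_0$ at which distinct functions among the $\ell_j/\omega_j$ take distinct values. Put $\mu_j=\ell_j(x_0)/\omega_j$, so that $\ell_j(x_0+tv)=\omega_j(t+\mu_j)$. If $\mu_j=\mu_l$, then $\ell_j=(\omega_j/\omega_l)\ell_l$ by the choice of $x_0$. Separation therefore gives

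$$\mu_j=\mu_l,\ j\ne l\quad\Longrightarrow\quad\big(t\mapsto(\omega_j/\omega_l)\,t\big)\notin\Gamma. \tag{11}$$

Restrict the relation to the line $x_0+tv$, differentiate twice and take the Fourier transform. By (10),

$$\sum_\mu e^{i\mu\xi}F_\mu(\xi)=0,\qquad F_\mu(\xi)=\sum_{j:\,\mu_j=\mu}a_j|\omega_j|\,k(\xi/\omega_j), \tag{12}$$

where $\mu$ runs over the distinct values of the $\mu_j$. Each $F_\mu$ has a rate:

- *ReLU.* By (11), $F_\mu$ has a single term, which is a non-zero constant.
- *ELU and SELU.* By (11), the $\omega_j$ in $F_\mu$ are distinct. Each term is a rational function with exactly one pole, at $-i\omega_j$. These poles cannot cancel, so $F_\mu$ is a non-zero rational function.
- *The remaining five.* By (11), the $|\omega_j|$ in $F_\mu$ are distinct. By Table 2, $k$ is even or odd and has rate $\xi^Ne^{Q(\xi)}$, where $Q$ is a negative multiple of $\xi$ or $\xi^2$. The $j$th term thus has rate $\xi^Ne^{Q(\xi/|\omega_j|)}$, and the one with the largest $|\omega_j|$ dominates the others.

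So (12) contradicts Lemma 1.5.

**Step 3: there are no other symmetries.** If $\gamma\in\Gamma_\sigma\setminus\Gamma$, then the pre-activations $t$ and $\gamma(t)$ on $\mathbb R$ are $\Gamma$-separated. But $\sigma(\gamma(t))-\chi(\gamma)\sigma(t)\equiv0$, contrary to Step 2. Hence $\Gamma=\Gamma_\sigma$. Step 1 now verifies all of Table 1, and Step 2 says that $\sigma$ is uncoupling. □

### A.2 Matching

*Proof of Lemma 1.9.* (a) Each coordinate of $u\circ L=u'\circ L$ reads $\gamma\circ\ell_j=\gamma'\circ\ell_{j'}$ with $\gamma,\gamma'\in\Gamma_\sigma$. Separation gives $j=j'$. Since $\ell_j$ is onto $\mathbb R$, also $\gamma=\gamma'$. So $u$ and $u'$ agree in every coordinate.

(b) Let $a_1,\dots,a_n$ be the columns of $A$. Extend $\ell_1,\dots,\ell_n$ to a $\Gamma_\sigma$-separated family $\ell_1,\dots,\ell_M$ whose orbits contain all non-constant pre-activations of $\theta'$. By (2), $\sigma(\gamma\circ\ell_j)\equiv\chi(\gamma)\sigma(\ell_j)$. Constant pre-activations contribute only constants. Collecting the neurons of $\theta'$ by orbit therefore gives

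$$\sum_{j=1}^na_j\sigma(\ell_j)\equiv f_\theta=f_{\theta'}\equiv\sum_{j=1}^Ma'_j\sigma(\ell_j),$$

where $a'_j=0$ if $\theta'$ has no pre-activation in the orbit of $\ell_j$. By (3), $a'_j=a_j\ne0$ for $j\le n$. So each of these $n$ disjoint orbits contains one of the $n'\le n$ pre-activations of $\theta'$. It follows that $n'=n$ and that each orbit contains exactly one. In other words, $\theta'$ has first layer $u\circ L$ for some gauge $u$.

By (6), $\theta'$ and $\mathcal T_u\theta$ have the same function and the same first layer, whose coordinates are $\Gamma_\sigma$-separated. Subtracting and applying (3) shows that their matrices $A$ agree. Their affine parts $Cx+d$ then agree too. □

*Proof of Corollary 1.10.* If $\sigma$ is affine, a network of width zero suffices. Otherwise, collect neurons by orbit as above to write $f_\theta\equiv\sum_ja_j\sigma(\ell_j)$ with at most $n$ distinct representatives $\ell_j$. Drop the zero terms, sort the rest, and take the affine remainder as $Cx+d$.

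For uniqueness, take two canonical networks with the same function, and let $\theta$ be one of maximal width. Lemma 1.9(b) shows that the other is $\mathcal T_u\theta$. The two networks thus use the same orbits, hence the same representatives in the same order. So $u\circ L=L$, and Lemma 1.9(a) gives $u=\mathrm{id}$. Finally, $\mathcal T_{\rm id}\theta=\theta$. □

### A.3 Weight Tying

*Proof of Theorem 2.1.* The two tuples in (7) are networks of width $n$ that compute $\rho_{\rm out}(g)\circ f_\theta$ and $f_\theta\circ\rho_{\rm in}(g)$ respectively. So (7) implies equivariance, by (6).

Conversely, let $\theta$ be equivariant, so that these two functions agree. The first tuple is almost canonical because $\rho_{\rm out}(g)$ is invertible. Lemma 1.9(b) gives a gauge $\Psi(g)$ satisfying (7). Any such gauge satisfies (8), so it is unique by Lemma 1.9(a). For $g,h\in G$, repeated use of (8) gives

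$$\Psi(g)\circ\Psi(h)\circ L=\Psi(g)\circ L\circ\rho_{\rm in}(h)=L\circ\rho_{\rm in}(g)\circ\rho_{\rm in}(h)=\Psi(gh)\circ L .$$

Hence $\Psi(g)\Psi(h)=\Psi(gh)$, again by Lemma 1.9(a). □

*Proof of Corollary 2.2.* Let the networks have first layers $L,L'$ and homomorphisms $\Psi,\Psi'$. By Lemma 1.9(b), their widths agree and $L'=u\circ L$ for a gauge $u$. By (8),

$$u\Psi(g)u^{-1}\circ L'=u\circ L\circ\rho_{\rm in}(g)=L'\circ\rho_{\rm in}(g)=\Psi'(g)\circ L'.$$

Lemma 1.9(a) gives $\Psi'(g)=u\Psi(g)u^{-1}$ for all $g\in G$. □
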